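# Mapping and Planning without Localization: A Sharp Sensor Reliability Threshold for Finite Systems that Forget Their Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper concerns the Separation Principle of non-Bayesian mapping and planning. The system is finite, its motion and sensor models are known, and its environment has $M$ independent components with $D$ states each, redrawn at every step. It is known that if the location is sensed perfectly and the sensors are correct with probability above $1/2$, then the map and the cost-to-go can be estimated under every non-anticipative policy. Here, perfect location sensing is replaced by a forgetting condition that includes it and also admits systems with no location sensor. A discretized maximum likelihood estimator is shown to converge with probability one under every such policy when the sensor reliability exceeds
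$$r_D=\frac{\kappa_D}{1+\kappa_D},\qquad \kappa_D=\sqrt{\lfloor D^2/4\rfloor}.$$
If every reading has positive probability, the error is $O(\sqrt{\log\log t/t})$, with a constant independent of the policy. For $M\ge2$ the threshold is sharp: at every lower reliability there are a system and a memoryless policy for which no estimator is consistent. The estimator is not claimed to be computationally efficient.

## I. INTRODUCTION

In the non-Bayesian formulation of simultaneous planning, localization and mapping (SPLAM) given in [1], the map is the unknown law of a random environment. The main result there, [1, Proposition 2], assumes that the robot knows its state exactly and that each sensor is correct with probability at least $0.5+\epsilon$. It concludes that the estimates of the map and the cost-to-go converge under every non-anticipative policy. This independence of the policy is called the Separation Principle.

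The present paper determines how reliable the sensors must be when the state is hidden. For finite systems with known models that satisfy a forgetting condition (A1 below), the following is shown.

- Reliability above $r_D$ suffices for every map and every non-anticipative policy. Since $r_2=1/2$, the sensor assumption of [1] already suffices for binary occupancy grids. With perfect state sensing, the forgetting condition is automatic and invertibility of the sensor matrices is enough.
- If every reading has positive probability, then mapping, localization and planning all converge at the iterated logarithm rate.
- For $M\ge2$, the number $r_D$ cannot be lowered. As $r_3=2-\sqrt2$ and $r_4=2/3$, the sensor assumption of [1] is insufficient in general once the state is hidden and $D\ge3$.

The closest work on imperfect state sensing is the hybrid method of Chakravorty and Saha [2]; an extension of this kind is also announced in [1]. That method first localizes the robot against landmarks, and then maps using the resulting belief. No landmarks are needed here. A Bayesian stochastic control treatment of mapping and localization is given in [3].

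The problem is also an adaptive partially observed Markov decision problem (POMDP). That feedback can obstruct identification has long been known [4]. Existing adaptive schemes use actions that reset the state [5], a recurrent set on which the state is observed [6], or probing controls [7]. Episodic learning is possible when the observations weakly reveal the state [8], and the passage from likelihood convergence to parameter convergence is studied in [9]. The convergence result below holds on a single trajectory and needs no resets, probing or revealing condition. To the author's knowledge, both the sufficiency and the sharpness of $r_D$ are new.

Several tools are borrowed. The forgetting condition is a uniform version of Kaijser's subrectangularity [10]. Discretized maximum likelihood is used in adaptive control in [6], and its analysis through square roots of likelihood ratios is classical [11]. The counterexample uses the hidden state as a *catalyst* in a comparison of experiments. This was suggested by the link between catalysts and Rényi divergences in [12], although no result of [12] is invoked.

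Section II recalls three standard facts and Section III sets up the model. Section IV presents the estimator and the results, and Section V discusses their scope. The proofs are in the Appendix.

## II. PRELIMINARIES

Inequalities between vectors or matrices are entrywise. The unit vectors are $e_j$, the all-ones vector is $\mathbf 1$, and $x_+=\max(x,0)$.

**Birkhoff's contraction theorem** [13]. For nonzero, nonnegative row vectors with a common support, let
$$d_H(b,b')=\max_s\log\frac{b(s)}{b'(s)}-\min_s\log\frac{b(s)}{b'(s)},$$
with $s$ ranging over that support. Multiplying both vectors by a nonnegative matrix does not increase $d_H$, provided the products are nonzero. A matrix with all entries in $[\vartheta,1]$, where $\vartheta>0$, contracts $d_H$ by a factor less than one that depends only on $\vartheta$.

A nonnegative matrix is called *rectangular* if its positive entries occupy a product set $I\times I'$, possibly empty. Deleting zero rows and columns extends the contraction to rectangular matrices whose positive entries lie in $[\vartheta,1]$.

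**Blackwell's theorem for two hypotheses** [14]. Let $(a,b)$ and $(a',b')$ be pairs of positive row vectors with $\sum a=\sum a'$ and $\sum b=\sum b'$. A row-stochastic matrix $R$ with $aR=a'$ and $bR=b'$ exists if and only if
$$\sum_s(b_s-e^ka_s)_+\ge\sum_s(b'_s-e^ka'_s)_+\qquad\text{for all }k\in\mathbb R. \tag{1}$$

**Affinity bound.** Two probability vectors at total variation distance $d$ satisfy
$$\sum_x\sqrt{a_xb_x}\le\sqrt{1-d^2}\le e^{-d^2/2}. \tag{2}$$

## III. MODELING AND PROBLEM FORMULATION

### A. The Dynamical Model

The robot state $s_t$ lies in a set $S$ of size $N$. There are finitely many controls $u$, with known transition matrices $P_u(s,s')$.

A *map* is a tuple $p=(p_1,\dots,p_M)$ of probability vectors on $\{1,\dots,D\}$, where $D\ge2$. It is identified with the product law $p_1\otimes\dots\otimes p_M$, and
$$\|p-q\|=\sum_k\|p_k-q_k\|_1 .$$
As in [1], the environment $Q_t$ is drawn from the unknown map $p^*$, independently of $s_t$ and of the past.

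### B. The Planning Problem

For a cost $c$ and a discount factor $\beta<1$, the cost-to-go and the Q-values of [1] solve
$$\Gamma_p(s,Q,u)=\sum_{s',Q'}P_u(s,s')\,p(Q')\big[c((s,Q),(s',Q'),u)+\beta J_p(s',Q')\big],\qquad J_p=\min_u\Gamma_p .$$
These presume that $(s,Q)$ is observed. Let also $V_p(b)$ be the optimal discounted cost when $s_0$ has law $b$ and only the observations below are available.

### C. Observation of the Environment and the State

Component $k$ is read through a known column-stochastic $D\times D$ matrix $A^k(s)$. Its $(j,i)$ entry is the probability of reading $j$ when the true value is $i$. The sensors act independently, so the joint reading $y_t$ has conditional law
$$O_p(y|s)=\prod_k\big(A^k(s)p_k\big)_{y_k}.$$
The *reliability* is the smallest diagonal entry of all the $A^k(s)$.

The robot also receives a finite-valued location signal $z_t$ with known law $L(z|s_t)$. Given $s_t$, it is independent of $Q_t$, $y_t$ and the past. Perfect state sensing is the case $z_t=s_t$. A constant $z_t$ means that there is no location sensor.

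### D. Problem Formulation

Write $x_t=(z_t,y_t,u_t)$. A *non-anticipative policy* chooses $u_t$, possibly at random, from $x_0,\dots,x_{t-1},z_t,y_t$. The problem is to estimate $p^*$, $J_{p^*}$, $\Gamma_{p^*}$ and $V_{p^*}$ by one rule that is told neither the policy nor the law of $s_0$.

## IV. MAPPING AND PLANNING: IMPERFECT STATE SENSING

### A. Mapping/Estimation Problem

For $x=(z,y,u)$, define the matrix
$$G_p(x)(s,s')=L(z|s)\,O_p(y|s)\,P_u(s,s').$$
Let $b_0$ be uniform on $S$. The likelihood and the Bayes filter are
$$\mathcal L_t(p)=b_0G_p(x_0)\cdots G_p(x_{t-1})\mathbf 1,\qquad b_t^p=\frac{b_0G_p(x_0)\cdots G_p(x_{t-1})}{\mathcal L_t(p)} .$$

**Estimator E.** For $4^i\le t<4^{i+1}$, let $\hat p_t$ maximize $\mathcal L_t$ over the finite set $\mathcal G_i$ of maps whose entries are multiples of $2^{-i}$. The location estimate is $\hat b_t=b_t^{\hat p_t}$ (or $b_0$ if the maximum is zero).

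### B. Planning/Adaptive Control

Planning is by certainty equivalence, with $\hat p_t$ in place of $p^*$. The following standard estimate transfers mapping errors to planning errors.

**Proposition 1.** *Each of $\|J_p-J_q\|_\infty$, $\|\Gamma_p-\Gamma_q\|_\infty$ and $\|V_p-V_q\|_\infty$ is at most $2\|c\|_\infty(1-\beta)^{-2}\|p-q\|$.*

**Proof.** Given in Appendix A.

### C. Convergence Analysis

Two assumptions are made.

**A1 (forgetting).** There is $n_0$ such that every product of $n_0$ matrices of the form $\operatorname{diag}(L(z|\cdot))P_u$ is rectangular.

Under perfect state sensing this holds for all dynamics, since each such matrix has one nonzero row. It also holds if $L>0$ and every $P_u$ is positive on the edges of one strongly connected aperiodic graph on $S$. The latter covers a robot whose moves may slip and which has no location sensor.

**A2 (sensors).** At least one of the following holds.

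- (a) State sensing is perfect and every $A^k(s)$ is invertible.
- (b) The reliability $r$ and the largest off-diagonal entry $r'$ of the $A^k(s)$ satisfy $r>\kappa_Dr'$.

The hypotheses of [1, Proposition 2] imply A1 and, by diagonal dominance, A2(a). Since $r'\le1-r$, A2(b) holds whenever $r>r_D$.

The key structural fact is that a single reading favors one of two maps in every state where the robot might be.

**Lemma 1.** *Under A2 there is $\gamma>0$ with the following property. For any maps $p\ne q$, after possibly interchanging them, there is a function $z\mapsto y(z)$ such that, whenever $L(z|s)>0$,*
$$O_q(y(z)|s)>0\quad\text{and}\quad O_q(y(z)|s)\ge(1+\gamma\|p-q\|)\,O_p(y(z)|s). \tag{3}$$

**Proof.** Given in Appendix B.

No policy can prevent a run of such readings, and a long run outweighs any disagreement about the location. This leads to the main result.

**Proposition 2.** *Let A1 and A2 hold. For every map $p^*$, every initial law and every non-anticipative policy, the following hold with probability one.*

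1. *$\hat p_t\to p^*$, and $J_{\hat p_t},\Gamma_{\hat p_t},V_{\hat p_t}$ converge uniformly to $J_{p^*},\Gamma_{p^*},V_{p^*}$.*
2. *If $O_{p^*}(y|s)>0$ for all $y$ and $s$, then*
$$\limsup_{t\to\infty}\sqrt{\frac t{\log\log t}}\,\Big(\|\hat p_t-p^*\|+\|\hat b_t-b_t^{p^*}\|_1\Big)\le K,$$
*where $K<\infty$ depends only on the model and on $p^*$. The errors in $J$, $\Gamma$ and $V$ have the same rate.*

**Proof.** Given in Appendix C.

The positivity in part 2 holds if the entries of $p^*$ are all positive, or if those of the sensor matrices are. The rate is that of empirical frequencies under an error-free sensor.

The next result shows that the threshold is a property of the problem, whatever estimator is used.

**Proposition 3.** *Let $D\ge3$, $M\ge2$ and $1/2<r<r_D$. There is a finite system with no location sensor, strictly positive transition and sensor matrices, and reliability at least $r$, with the following properties.*

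1. *There are a deterministic memoryless policy, maps $p\ne q$ with positive entries, and $C<\infty$ such that, for every initial law, the laws of the infinite record $(x_t)$ satisfy*
$$C^{-1}\mathbb P_p\le\mathbb P_q\le C\,\mathbb P_p. \tag{4}$$
*Hence no estimator of the map converges in probability to the true value under both $p$ and $q$, even if it knows the policy. For a suitable cost, the same is true of $J$, $\Gamma$ and $V$.*
2. *Under every constant control, the map can be estimated consistently.*

**Proof.** Given in Appendix D.

## V. DISCUSSION

If $D\ge3$ and the sensor matrices are positive, then $r'<1-r$, so A2(b) also holds at $r=r_D$. Thus, for $D\ge3$ and $M\ge2$, the Separation Principle holds for all systems with A1, positive sensor matrices and reliability at least $r$ **if and only if $r\ge r_D$**. For $D=2$, the sensor with all entries $1/2$ shows that $r>1/2$ is needed. The threshold is a worst case over systems with any finite number of states, and particular systems may need less.

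Some forgetting is necessary. A motionless robot that does not know which of two different sensors it carries can confuse $p$ and $q$ with $A(1)p=A(2)q$, however reliable both sensors are.

The generality has a computational price. Unlike the recursive estimators of [1], Estimator E searches a grid of size exponential in $M$, although the search splits by component under perfect state sensing. The constant $K$ is not optimized. No claim is made about the estimators of [1] when the state is hidden.

## APPENDIX

### A. Proof of Proposition 1

The product laws $p$ and $q$ are within $\|p-q\|$ in $\ell_1$. Hence
$$\|J_p-J_q\|_\infty\le\|\Gamma_p-\Gamma_q\|_\infty\le\frac{\|c\|_\infty}{1-\beta}\|p-q\|+\beta\|J_p-J_q\|_\infty,$$
which gives the first two bounds.

Under a fixed policy, the expected cost at time $t$ depends on the map only through the law of $Q_0,\dots,Q_{t+1}$. It therefore changes by at most $(t+2)\|c\|_\infty\|p-q\|$. Summing with weights $\beta^t$ and taking infima over policies gives the third bound. ∎

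### B. Proof of Lemma 1

*Case (a).* Fix $z=s$ and a component $k$. Let $A=A^k(s)$ and $\delta_k=\frac12\|A(q_k-p_k)\|_1$. By invertibility and finiteness, $\delta_k\ge\gamma\|q_k-p_k\|_1$ for a fixed $\gamma>0$.

If $\delta_k>0$, then on the set where $Aq_k>Ap_k$ the mass of $Aq_k$ is at least $1+\delta_k$ times that of $Ap_k$. Some $j$ in this set therefore has $(Aq_k)_j\ge(1+\delta_k)(Ap_k)_j$. If $\delta_k=0$, take any $j$ with $(Aq_k)_j>0$. Multiplying over $k$ gives (3).

*Case (b).* For $w\in\mathbb R^D$ put
$$W_\pm=\sum_j(\pm w_j)_+,\qquad \phi(w)=r\max_j(w_j)_+-r'W_- .$$
If $w_j$ is a largest entry and is positive, then $(Aw)_j\ge\phi(w)$ for every sensor matrix $A$.

Fix $k$ with $p_k\ne q_k$, and let $w=(1-\sigma)q_k-\sigma p_k$. The continuous function $\phi(w)-\phi(-w)$ is positive at $\sigma=0$ and negative at $\sigma=1$. Choose $\sigma\in(0,1)$ with $\phi(w)=\phi(-w)=:\delta_k$.

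Since $w\ne0$, this equality forces $w$ to have $m_+\ge1$ positive entries and $m_-\ge1$ negative entries. Then $\delta_k\ge rW_\pm/m_\pm-r'W_\mp$. Multiplying these two inequalities by $\sqrt{m_\pm}$ and adding gives
$$(\sqrt{m_+}+\sqrt{m_-})\,\delta_k\ge\big(r-r'\sqrt{m_+m_-}\big)\Big(\frac{W_+}{\sqrt{m_+}}+\frac{W_-}{\sqrt{m_-}}\Big).$$
As $m_+m_-\le\kappa_D^2$, it follows that $\delta_k\ge(r-\kappa_Dr')\|w\|_1/(2D)$.

Also $2w=(q_k-p_k)+(1-2\sigma)(q_k+p_k)$ and $|1-2\sigma|=|\mathbf 1^\top w|\le\|w\|_1$. Hence $\|q_k-p_k\|_1\le4\|w\|_1$, and
$$\delta_k\ge\gamma\|q_k-p_k\|_1,\qquad\gamma=\frac{r-\kappa_Dr'}{8D}.$$

Let $j_k$ and $j_k'$ index a largest and a smallest entry of $w$, and let $\lambda_k=\sigma/(1-\sigma)$. Every $A=A^k(s)$ satisfies $(Aw)_{j_k}\ge\delta_k$ and $(Aw)_{j_k'}\le-\delta_k$. Since probabilities are at most one,
$$(Aq_k)_{j_k}\ge\lambda_k(1+\delta_k)(Ap_k)_{j_k},\qquad (Ap_k)_{j_k'}\ge\lambda_k^{-1}(1+\delta_k)(Aq_k)_{j_k'},$$
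and both left sides are positive. If $p_k=q_k$, the same holds with $\lambda_k=1$, $\delta_k=0$ and any $j_k=j_k'$ in the support of $p_k$.

If $\prod_k\lambda_k\ge1$, take $y=(j_k)$. Otherwise take $y=(j_k')$ and interchange the maps. Multiplying over $k$ gives (3). ∎

### C. Proof of Proposition 2

Every initial law is at most $Nb_0$. It therefore suffices to prove the almost sure statements for $s_0\sim b_0$.

Under map $q$ and initial law $b$, a record $x_0,\dots,x_{n-1}$ has probability $bG_q(x_0)\cdots G_q(x_{n-1})\mathbf 1$ times a policy factor that depends on neither $q$ nor $b$. Call this law $\mathbb P^n_{q,b}$. Given the first $t$ entries, the next $n$ have law $\mathbb P^n_{q,b_t^q}$ under the continuation policy. The positive constants $C,c_1,c_2$ below do not depend on the policy, and $C$ may change between occurrences.

**Step 1: separation of two maps.** *For $p\ne q$ there are $n$ and $d>0$ such that $\mathbb P^n_{p,b}$ and $\mathbb P^n_{q,b'}$ are at total variation distance at least $d$, for all $b,b'$ and all policies.*

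By symmetry assume (3). Let $o>0$ be the least value of $O_q(y(z)|s)$ with $L(z|s)>0$. Choose $s^\circ$ with $b'(s^\circ)\ge1/N$. For $n\ge n_0$, let $F$ be the set of records that have $y_t=y(z_t)$ throughout and have positive probability under $q$ from $s^\circ$. Then $\mathbb P^n_{q,b'}(F)\ge o^n/N$.

For a record in $F$, let $\Pi$ be the product of its first $n_0$ matrices $G_q$. By (3), $\Pi$ has the same support as the corresponding product in A1. Thus $\Pi$ is rectangular, and its row $s^\circ$ is nonzero. Only finitely many such products occur, so their positive entries lie in some $[\vartheta,1]$. Therefore
$$b\Pi\le\vartheta^{-1}\Pi(s^\circ,\cdot)\le N\vartheta^{-1}b'\Pi .$$
Along the record, $G_p\le(1+\gamma\|p-q\|)^{-1}G_q$. Summing over $F$ gives
$$\mathbb P^n_{p,b}(F)\le N\vartheta^{-1}(1+\gamma\|p-q\|)^{-n}\,\mathbb P^n_{q,b'}(F).$$
Choose $n$ so that the factor on the right is at most $1/2$, and take $d=o^n/(2N)$.

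**Step 2: consistency.** Put $\Lambda_t(q)=\mathcal L_t(q)/\mathcal L_t(p^*)$. Under $p^*$, the process $\sqrt{\Lambda_t(q)}$ is a nonnegative supermartingale. Suppose that the conditional laws of each block of length $n$ under $p^*$ and $q$ are at distance at least $d$ whenever $\Lambda_t(q)>0$. Applying (2) block by block, and then the maximal inequality, gives
$$\mathbb P\Big(\sup_{t\ge T}\Lambda_t(q)\ge a\Big)\le a^{-1/2}\exp\big(-\lfloor T/n\rfloor d^2/2\big). \tag{5}$$

Fix $\epsilon>0$. Replacing $q$ by $q'$ moves $\mathbb P^n_{q,b'}$ by at most $n\|q-q'\|$. By Step 1 and compactness, finitely many pairs $(n,d)$ therefore serve for all $q$ with $\|q-p^*\|\ge\epsilon$. For these $q$ and large $T$, the bound (5) is at most $a^{-1/2}e^{-c_1T}$, with $c_1$ depending on $\epsilon$.

For $2^i>D$, round the entries of $(1-D2^{-i})p_k^*$ up to multiples of $2^{-i}$, and add the missing mass to the first entry. This gives $p^{(i)}\in\mathcal G_i$ with
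$$p_k^{(i)}\ge(1-D2^{-i})p_k^*,\qquad\|p^{(i)}-p^*\|\le2MD\,2^{-i}.$$
Hence, for $4^i\le t<4^{i+1}$,
$$\Lambda_t(\hat p_t)\ge\Lambda_t(p^{(i)})\ge(1-D2^{-i})^{Mt}\ge e^{-C2^i}.$$
The probability that $\|\hat p_t-p^*\|\ge\epsilon$ at some such $t$ is thus at most $(2^i+1)^{MD}e^{C2^i-c_14^i}$ for large $i$. This is summable. The Borel–Cantelli lemma and Proposition 1 prove part 1.

**Step 3: local separation.** Suppose now that $O_{p^*}>0$. For all $q$ with $\eta=\|q-p^*\|\le1$ sufficiently small, $O_q\ge o>0$ for a fixed $o$, and $|\log(O_q/O_{p^*})|\le C\eta$.

The filters $b_t^q$ and $b_t^{p^*}$ then have the same support. By A1 and Birkhoff's theorem, their distance $d_H$ contracts by a fixed factor in every $n_0$ steps, apart from an additive term $C\eta$ caused by the change of map. In one step it grows by at most $C\eta$, and it starts at zero. Consequently
$$e^{-C\eta}b_t^{p^*}\le b_t^q\le e^{C\eta}b_t^{p^*}\qquad\text{for all }t. \tag{6}$$

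Consider the event that the next $n$ readings all equal the $y(z)$ given by Lemma 1 for $p^*$ and $q$. It has conditional probability at least $o^n$ under each map. By (3) and (6), one of these probabilities exceeds the other by a factor of at least $e^{-C\eta}(1+\gamma\eta)^n$. For a fixed $n\ge e^{C+1}/\gamma$, this factor is at least $1+\eta$. Hence (5) holds with this $n$ and $d=o^n\|q-p^*\|$.

**Step 4: the rate.** By (6), for large $i$ the conditional laws of $(z_t,y_t)$ under $p^*$ and $p^{(i)}$ have the same support and ratio $1+O(2^{-i})$. Their $\chi^2$ divergence is therefore at most $C4^{-i}$. Thus $1/\Lambda_t(p^{(i)})$ is a submartingale with mean at most $(1+C4^{-i})^t$. Doob's inequality gives
$$\mathbb P\Big(\min_{t\le4^{i+1}}\Lambda_t(p^{(i)})\le i^{-2}\Big)\le Ci^{-2}.$$

Next apply (5) with $T=4^i$ and $a=i^{-2}$. Sum it over those $q\in\mathcal G_i$ in the neighborhood of Step 3 for which $\|q-p^*\|\ge K_02^{-i}\sqrt{\log i}$. The total is at most
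$$\sum_q i\,e^{-2c_24^i\|q-p^*\|^2}\le i^{1-c_2K_0^2}\sum_{q\in\mathcal G_i}e^{-c_2\|2^iq-2^ip^*\|^2}\le Ci^{1-c_2K_0^2},$$
because the points $2^iq$ lie in an integer lattice.

Take $c_2K_0^2=3$. Both bounds are then summable, and $\hat p_t$ eventually lies in the neighborhood by part 1. Almost surely, for all large $i$,
$$\|\hat p_t-p^*\|\le K_02^{-i}\sqrt{\log i}\qquad(4^i\le t<4^{i+1}).$$
Together with (6) and Proposition 1, this proves part 2. ∎

### D. Proof of Proposition 3

It suffices to treat $M=2$. Further components are given the same law under both maps and a state-independent sensor, and are ignored by the policy.

The policy will be $u_t=y_t$. The aim is to find two beliefs on the state, one for each map, that predict the same reading law and are both restored after every step. Call a column-stochastic matrix *admissible* if its diagonal entries exceed $r$.

**Step 1: the sensors.** Fix $\rho\in(r,r_D)$, $m_+=\lceil D/2\rceil\ge2$ and $m_-=\lfloor D/2\rfloor$. Let $w_j=m_+^{-1/2}$ for $j\le m_+$, and $w_j=-m_-^{-1/2}$ otherwise. The positive entries of $w$ sum to $\sqrt{m_+}$ and the negative ones to $-\sqrt{m_-}$. The inequality $\rho<r_D$ says that
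$$\rho/\sqrt{m_\pm}<(1-\rho)\sqrt{m_\mp}. \tag{7}$$

For each $j$, the number $(Aw)_j$ takes both signs on admissible matrices. The identity gives the sign of $w_j$. For the other sign, let $j$ be misread with probability $1-\rho$, let every symbol of the opposite sign be misread as $j$ with probability $1-\rho$, allow no other errors, and use (7). A small perturbation makes these matrices positive.

For a pair $a=(A,B)$ of sensors write $K_a=A\otimes B$. Put
$$\pi=e_1\otimes e_1,\qquad\xi=w\otimes e_1-e_1\otimes w .$$
Choose a finite family $\mathcal B$ of pairs of positive admissible sensors with two properties.

- (B1) For each reading $y$, the number $(K_a\xi)(y)$ takes both signs on $\mathcal B$.
- (B2) There is a linear map $\lambda:\mathbb R^{D^2}\to\mathbb R^{\mathcal B}$ with $\sum_a\lambda_a(v)K_a=v\mathbf 1^\top$.

For (B1), use the preceding paragraph and $(K_a\xi)(i,j)=(Aw)_i(Be_1)_j-(Ae_1)_i(Bw)_j$. For (B2), take a positive admissible $A_0$ and a small $\epsilon>0$, and include all pairs formed from $A_0$ and the matrices $(1-\epsilon)A_0+\epsilon e_j\mathbf 1^\top$. The span of their Kronecker products contains every $(e_i\otimes e_j)\mathbf 1^\top$. Column sums show that $\sum_a\lambda_a(v)=\mathbf 1^\top v$.

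Two more sensors are needed. In each, the listed errors have probability $1-\rho$ and there are no others.

- $A^+$ misreads $1,\dots,m_+$ as $D$, and misreads $D$ as $2$.
- $A^-$ misreads $m_++1,\dots,D$ as $1$, and misreads $1$ as $D$.

Both send $e_1$ to $\rho e_1+(1-\rho)e_D$. By (7), $\rho>1/2$ and $m_+\ge m_-$, the vector $\pm A^\pm w$ is positive in coordinates $1$ and $D$. Let $a_\pm=(A^\pm,A^\mp)$. Then $K_{a_+}\pi=K_{a_-}\pi=:\omega$, and for some $\zeta_*>0$,
$$\pm(K_{a_\pm}\xi)(y)\ge\zeta_*\,\omega(y)\qquad\text{whenever }\omega(y)>0. \tag{8}$$

**Step 2: the maps and the sensor mixtures.** For small $\eta>0$ let
$$p_1=q_2=(1-2D\eta)e_1+2\eta\mathbf 1,\qquad p_2=q_1=p_1+\eta\big(w-(\mathbf 1^\top w)e_1\big).$$
These are positive probability vectors. As product laws, $p\to\pi$ and $(q-p)/\eta\to\xi$ when $\eta\to0$.

Replace $A^\pm$ by the positive admissible matrices $(1-\eta)A^\pm+\eta\mathbf 1\mathbf 1^\top/D$. For $a\in\mathcal B\cup\{a_+,a_-\}$ and a probability vector $\mu$ on these pairs, define vectors indexed by $y$:
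$$X_a=K_ap,\qquad Y_a=K_aq,\qquad\zeta_a=\log(Y_a/X_a),\qquad H(\theta,\mu)=\sum_a\mu(a)X_ae^{\theta\zeta_a}.$$
Let $X(\mu)$ and $Y(\mu)$ be the $\mu$-averages of $X_a$ and $Y_a$. Let $H^\pm$ be defined like $H$, keeping in coordinate $y$ only the terms with $\pm\zeta_a(y)>0$. By (B2), adding $\lambda(v)$ to $\mu$ adds $v$ to both $X(\mu)$ and $Y(\mu)$.

In terms of the unperturbed sensors, $\zeta_a/\eta\to\bar\zeta_a:=K_a\xi/K_a\pi$ wherever $K_a\pi>0$. In particular, for small $\eta$ each $\zeta_a(y)$ takes both signs on $\mathcal B$.

*Claim.* For small $\eta$ there are a positive probability vector $\nu$, a vector $v$, a number $\theta_0>1$, and two continuous paths $(\theta_\pm(\sigma),\mu_\pm(\sigma))$, $0\le\sigma\le1$, with the following properties. They have $\pm\theta_\pm\ge\theta_0$, each $\mu_\pm(0)$ is positive on $\mathcal B$, and
$$\theta_\pm(0)=\pm\theta_0,\qquad X(\mu_\pm(0))=\nu\mp\theta_0v,\qquad Y(\mu_\pm(0))=\nu+(1\mp\theta_0)v, \tag{9}$$
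$$H(\theta_\pm(\sigma),\mu_\pm(\sigma))>\nu\ \text{ for all }\sigma,\qquad H^\pm(\theta_\pm(1),\mu_\pm(1))>\nu. \tag{10}$$

To prove the claim, let $\mu_{\mathcal B}$ be uniform on $\mathcal B$ and put
$$h(\tau)=\sum_a\mu_{\mathcal B}(a)(K_a\pi)e^{\tau\bar\zeta_a}.$$
Each coordinate is smooth and positive, and tends to infinity as $|\tau|\to\infty$ by (B1). Writing $\bar\tau=\min(|\tau|,1)$, there is therefore a constant $C_0>0$ with $(1+C_0\bar\tau)h(\tau)>h(0)$ for all $\tau\ne0$.

Put $\delta_\tau=\delta(1+C_0\bar\tau)$, with $\delta>0$ so small that $\delta_\tau<1$ and $(1-\delta_\tau)(1+\zeta_*\bar\tau)\ge1-\delta$ for all $\tau$. Then
$$(1-\delta_\tau)\,\omega e^{\zeta_*|\tau|}+\delta_\tau h(\tau)>(1-\delta)\,\omega+\delta h(0)\qquad(\tau\ne0). \tag{11}$$
With $[a]$ denoting a point mass, define
$$\mu^\tau=(1-\delta_\tau)[a_{\operatorname{sign}\tau}]+\delta_\tau\mu_{\mathcal B},\qquad\bar\mu=(1-\delta)[a_+]+\delta\mu_{\mathcal B}.$$
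Set $\nu=X(\bar\mu)$ and $v=Y(\bar\mu)-X(\bar\mu)$. Then $v$ has zero sum, $v=O(\eta)$, and $\nu$ tends to the right side of (11).

Choose $\tau_0>0$, independent of $\eta$, so small that with $\theta_0=\tau_0/\eta$ the vectors
$$\mu_\pm(0)=\bar\mu\mp\theta_0\lambda(v)$$
are probability vectors positive on $\mathcal B$ for all small $\eta$. They satisfy (9). For $\theta\notin[0,1]$ and positive $x\ne1$, one has $x^\theta>1+\theta(x-1)$. Hence
$$H(\pm\theta_0,\mu_\pm(0))>X(\mu_\pm(0))\pm\theta_0v=\nu .$$

By (B1), there is a fixed $\tau_1>\tau_0$ such that $H^\pm(\pm\tau_1/\eta,\mu^{\pm\tau_1})>\mathbf 1$ for all small $\eta$. Next, in $H(\tau/\eta,\mu^\tau)$ discard the $a_\pm$ term wherever $\omega(y)=0$. What remains converges uniformly on $\tau_0\le|\tau|\le\tau_1$, and by (8) its limit is at least the left side of (11). Thus $H(\tau/\eta,\mu^\tau)>\nu$ on this range for small $\eta$.

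Each path first moves linearly from $\mu_\pm(0)$ to $\mu^{\pm\tau_0}$ with $\theta=\pm\theta_0$ fixed. This preserves $H>\nu$, because $H$ is linear in $\mu$. It then follows $(\tau/\eta,\mu^\tau)$ out to $\tau=\pm\tau_1$. The claim is proved, and $\eta$ is now fixed.

**Step 3: a continuous hidden state.** Let $T$ be large. For $|\ell|\le T$, let $(\theta(\ell),\mu_\ell)$ be the point with parameter $|\ell|/T$ on the path indexed by the sign of $\ell$. Put
$$f(\ell)=\exp\Big(-\int_0^\ell\theta\Big)\ \text{ for }|\ell|\le T,\qquad f(\ell)=0\ \text{ otherwise}.$$
The two beliefs will be proportional to $f$ and $e^\ell f$.

As $T\to\infty$, $f\to f_\infty=e^{-\theta_0|\ell|}$ and $\mu_\ell\to\mu_\ell^\infty=\mu_{\operatorname{sign}\ell}(0)$. Since $f\le f_\infty$ and $\theta_0>1$, dominated convergence applies to the integrals below. By (9), for $\ell\ne0$,
$$f_\infty\,\big(X(\mu_\ell^\infty)-\nu\big)=v\,f_\infty',\qquad e^\ell f_\infty\,\big(Y(\mu_\ell^\infty)-\nu\big)=v\,(e^\ell f_\infty)'. \tag{12}$$
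Integrating shows that both predicted reading laws
$$\bar X=\frac{\int fX(\mu_\ell)}{\int f},\qquad\bar Y=\frac{\int e^\ell fY(\mu_\ell)}{\int e^\ell f}$$
tend to $\nu$.

These laws can be made exactly equal. The number
$$\iota=\frac{\int_{-1}^0f}{\int f}-\frac{\int_{-1}^0e^\ell f}{\int e^\ell f}$$
has a positive limit, because $\int e^\ell f_\infty>\int f_\infty$. For $-1<\ell<0$, add $\lambda((\bar Y-\bar X)/\iota)$ to $\mu_\ell$. This correction has zero sum and tends to zero. As $\mu_-(0)$ is positive on $\mathcal B$, each $\mu_\ell$ remains a probability vector for large $T$. Now $\bar X=\bar Y=:\nu_T$, and $\nu_T\to\nu$.

The reading $y$ from sensor $a$ shifts the log likelihood ratio $\ell$ by $\zeta_a(y)$. Accordingly define
$$g_y(\ell)=\sum_aX_a(y)\,f(\ell-\zeta_a(y))\,\mu_{\ell-\zeta_a(y)}(a),$$
$$\Delta_y(k)=\int(e^\ell-e^k)_+\big[g_y(\ell)-\nu_T(y)f(\ell)\big]\,d\ell .$$
The bracket integrates to zero against both $1$ and $e^\ell$. Hence $(e^\ell-e^k)_+$ may be replaced by $(e^k-e^\ell)_+$. It will be shown that, for large $T$,
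$$\Delta_y(k)>0\qquad\text{for all }y\text{ and all }|k|\le T. \tag{13}$$
Let $Z=\max_{a,y}|\zeta_a(y)|$.

*The range $|k|\le Z+1$.* Here $\Delta_y$ converges uniformly to the continuous function
$$\int f_\infty\sum_a\mu_\ell^\infty(a)\big(e^\ell Y_a(y)-e^kX_a(y)\big)_+\,d\ell-\nu(y)\int_k^\infty f_\infty\,(e^\ell-e^k)\,d\ell .$$
Restrict the first integral to $\ell>k$ and remove the positive parts. This strictly decreases it, because some $a\in\mathcal B$ has $\zeta_a(y)>0$ and so contributes just below $k$. By (12), the resulting lower bound is
$$v(y)\int_k^\infty\big[(e^\ell f_\infty)'-e^kf_\infty'\big]\,d\ell=0 .$$
The limit is thus positive, and (13) holds on this range for large $T$.

*The range $Z+1\le|k|\le T$.* Let $Z+1\le|\ell|\le T$. Each point $\ell-\zeta_a(y)$ has the sign of $\ell$ and avoids $(-1,0)$. The paths are traversed at speed $1/T$. So, uniformly over the terms with $|\ell-\zeta_a(y)|\le T$,
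$$\frac{f(\ell-\zeta_a(y))}{f(\ell)}\,\mu_{\ell-\zeta_a(y)}(a)=e^{\theta(\ell)\zeta_a(y)}\mu_\ell(a)+o(1).$$

If $|\ell|\le T-Z$, all terms are present, and $g_y/f=H(\theta(\ell),\mu_\ell)(y)+o(1)$. If $\pm\ell>T-Z$, the terms with $\pm\zeta_a(y)>0$ are present, and $g_y/f\ge H^\pm(\theta_\pm(1),\mu_\pm(1))(y)-o(1)$.

By compactness, (10) holds with a uniform margin. Hence $g_y>\nu_T(y)f$ on $Z+1\le|\ell|\le T$ for large $T$. Just outside either end of $[-T,T]$, $f=0$ while $g_y>0$ by the second part of (10). The first form of $\Delta_y$ now gives (13) for $k\ge Z+1$, and the second gives it for $k\le-Z-1$. Fix such a $T$.

**Step 4: a finite system.** Partition $[-T,T]$ into short intervals $I$. For $s=(I,a)$ put
$$\alpha_s^p=\int_If(\ell)\mu_\ell(a)\,d\ell,\qquad\alpha_s^q=\int_Ie^\ell f(\ell)\mu_\ell(a)\,d\ell .$$
Let $S$ consist of the $s$ with $\alpha_s^p>0$, and give state $(I,a)$ the sensor pair $a$. Define
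$$\alpha_s^{p,y}=\alpha_s^pX_a(y)/\nu_T(y),\qquad\alpha_s^{q,y}=\alpha_s^qY_a(y)/\nu_T(y).$$
Since $\bar X=\bar Y=\nu_T$, these vectors have exactly the same totals as $\alpha^p$ and $\alpha^q$ respectively.

As the mesh tends to zero,
$$\sum_s(\alpha_s^{q,y}-e^k\alpha_s^{p,y})_+-\sum_s(\alpha_s^q-e^k\alpha_s^p)_+ \tag{14}$$
tends to $\Delta_y(k)/\nu_T(y)$, uniformly for $|k|\le T$. Fix a partition for which (14) is positive on this interval for every $y$. By continuity it is positive for $|k|\le T'$, for some $T'>T$.

With $b_0$ uniform on $S$, put
$$\tilde\alpha^p=\frac{\alpha^p-\epsilon\|\alpha^p\|_1b_0}{1-\epsilon},\qquad\tilde\alpha^q=\frac{\alpha^q-\epsilon\|\alpha^q\|_1b_0}{1-\epsilon}.$$
For small $\epsilon>0$ these vectors are positive, their totals are unchanged, and $\tilde\alpha^q_s/\tilde\alpha^p_s\in[e^{-T'},e^{T'}]$. Moreover, (14) stays positive for $|k|\le T'$ when they are used in its second sum.

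Thus (1) holds on $|k|\le T'$ for the pairs $(\alpha^{p,y},\alpha^{q,y})$ and $(\tilde\alpha^p,\tilde\alpha^q)$. For $k>T'$ its right side is zero. For $k<-T'$ its right side is $\|\alpha^q\|_1-e^k\|\alpha^p\|_1$, which is at most its left side. Blackwell's theorem therefore gives a stochastic matrix $R_y$ carrying the first pair to the second.

Take one control for each reading $y$, with the strictly positive transition matrix $P_y=(1-\epsilon)R_y+\epsilon\mathbf 1b_0$. Then
$$\alpha^p\operatorname{diag}(O_p(y|\cdot))P_y=\nu_T(y)\,\alpha^p,\qquad\alpha^q\operatorname{diag}(O_q(y|\cdot))P_y=\nu_T(y)\,\alpha^q. \tag{15}$$

**Step 5: conclusion.** Let $u_t=y_t$. By (15), the readings are independent with law $\nu_T$ under map $p$ started from the normalized $\alpha^p$. The same is true under map $q$ started from the normalized $\alpha^q$.

All reading and transition probabilities are positive. Conditioning on the first transition shows that a change of initial law changes the probability of any finite record by at most a fixed factor. This proves (4) on cylinder sets, and hence on all events.

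By (4), convergence in probability under $\mathbb P_p$ implies convergence to the same limit under $\mathbb P_q$. No estimator is therefore consistent at both maps. Choose $j$ with $p_1(j)\ne q_1(j)$, and let the cost be the indicator that the first component of $Q'$ equals $j$. Then $J_p$, $\Gamma_p$ and $V_p$ all equal $p_1(j)/(1-\beta)$, which differs from their value under $q$. This proves part 1.

Under a constant control, the state is an ergodic Markov chain with a known stationary law $\bar b$. The reading frequencies of component $k$ converge almost surely to $\big(\sum_s\bar b(s)A^k(s)\big)p_k^*$. This column-stochastic matrix has diagonal entries above $1/2$, so it is invertible. This proves part 2. ∎
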